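# ON THE NECESSITY OF APPROXIMATING CONES: LIKELIHOOD RATIO LIMITS FOR ALL COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** By Chernoff's theorem, the likelihood ratio statistic for the hypothesis that a normal mean lies in a closed set $S\subset\mathbf R^n$ has a limit distribution if $S$ has an approximating cone at the true mean. We determine all closed sets for which a limit distribution exists for every nonsingular covariance matrix. An approximating cone is necessary, apart from exactly two kinds of exceptions. In the first, $S$ is asymptotically a moving subspace or half-subspace. In the second, it is asymptotically a fixed cone with a moving half-space deleted. If the limit exists for every covariance matrix and does not depend on it, then it is $\chi^2_k$ or the equal mixture of $\chi^2_k$ and $\chi^2_{k+1}$.

*Key words and phrases.* Approximating cone, Chernoff regularity, distance function, likelihood ratio, tangent set.

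**1. Introduction.** Let $S$ be a closed subset of $\mathbf R^n$ and $x_0\in S$. Let $\bar X$ be the mean of $N$ independent normal vectors with mean $x_0$ and known nonsingular covariance matrix $\Sigma$. The likelihood ratio statistic for the hypothesis that the mean belongs to $S$ is

$$T_N=N\min_{x\in S}\,(\bar X-x)^T\Sigma^{-1}(\bar X-x).$$

The statistic for testing the point $x_0$ against the alternative $S$ is

$$T_N^*=N(\bar X-x_0)^T\Sigma^{-1}(\bar X-x_0)-T_N .$$

For a smooth manifold $S$, the limit of $T_N$ is chi-square (Wilks [13]). Chernoff [2] showed that a limit exists whenever $S$ has an approximating cone at $x_0$, and this condition underlies the later theory, e.g., [6, 9, 10, 12]. It holds for all semialgebraic sets (Drton [3]). Examples in which both the condition and the convergence fail are given in [4, 6].

Shapiro [11] proved that an approximating cone exists iff the distance to $S$ is directionally differentiable at $x_0$, whatever the norm. So the cone is exactly what is needed for the rescaled distance to converge *pointwise*. A statistical test needs only convergence *in distribution*, and the distribution of the distance does not record where the distance is large. We know of no earlier converse, at a given point of an arbitrary closed set, under this weaker requirement.

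We show (Theorem 3) that $T_N$, or equivalently $T_N^*$, converges in distribution for every $\Sigma$ iff the limits of $(S-x_0)/t$ along sequences $t\to0^+$ satisfy one of three conditions:

- there is only one limit, that is, the approximating cone exists;
- they are all subspaces of one dimension, or all half-subspaces of one dimension;
- they all arise from one cone by deleting an open half-space of its span that lies in that cone.

No regularity of $S$ is assumed. The last two cases do occur without an approximating cone, and the necessity fails if only one matrix $\Sigma$ is considered.

The proof rests on two rigidity theorems. Theorem 1 says that a closed set is a cone if the distributions in question cannot distinguish it from its dilations. Theorem 2 recovers a cone from these distributions, up to ambiguities small enough for a connectedness argument. Iterated blow-ups and the connectedness of the family of tangents are familiar from geometric measure theory [1, 7]. Here the blow-ups are taken along degenerating linear maps.

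**2. Tangent sets and equivalence in distribution.** We write $|\cdot|$ for the Euclidean norm and $d(z,D)$ for the corresponding distance, with $d(z,\emptyset)=\infty$. Cones are closed and contain $0$, but need not be convex. Hyperplanes and the boundaries of half-spaces pass through $0$.

Let $\mathcal F$ be the family of closed subsets of $\mathbf R^n$ containing $0$. We write $D_k\to D$ if $d(\cdot,D_k)\to d(\cdot,D)$ pointwise. Equivalently, every point of $D$ is a limit of points $y_k\in D_k$, and every cluster point of such a sequence lies in $D$. With this convergence $\mathcal F$ is compact and metrizable [8, Chapter 4]. We pass to convergent subsequences without further comment.

DEFINITION 1. Put $S_t=(S-x_0)/t$. A *tangent set* of $S$ at $x_0$ is a limit of $S_{t_k}$ with $t_k\to0^+$. The family of tangent sets is denoted by $\mathcal T$.

The family $\mathcal T$ is invariant under dilations. It is nonempty, compact and connected, being the intersection of the nested compact connected sets $\operatorname{cl}\{S_t:t<\varepsilon\}$.

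A cone $\mathcal C$ *approximates* $S$ at $x_0$ if $d(x-x_0,\mathcal C)=o(|x-x_0|)$ for $x\in S$ and $d(x_0+y,S)=o(|y|)$ for $y\in\mathcal C$. Since $d(y,S_t)=d(x_0+ty,S)/t$, the result of [11, Theorem 1] quoted above says that such a cone exists iff $\mathcal T$ has a single element.

Let $Z$ be a standard normal vector and let $\Phi(D)$ be the distribution of $d(Z,D)^2$. The map $\Phi$ is continuous on $\mathcal F$ and invariant under orthogonal transformations. The distribution of $T_N$ is $\Phi(\Sigma^{-1/2}S_{1/\sqrt N})$.

DEFINITION 2. Sets $D,E\in\mathcal F$ are *equivalent*, written $D\sim E$, if $\Phi(GD)=\Phi(GE)$ for every nonsingular linear map $G$.

LEMMA 1. (a) *Equivalence is preserved by applying a nonsingular linear map to both sets, and by passing to limits.*

(b) *If $D\subset E$ and $D\sim E$, then $D=E$.*

(c) *Subsets of a subspace $V$ are equivalent in $\mathbf R^n$ iff they are equivalent in $V$. If $\mathbf R\times D\sim\mathbf R\times E$, then $D\sim E$.*

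(d) *$D\sim E$ iff, for every nonsingular $G$, the functions $d(\cdot,GD)$ and $d(\cdot,GE)$ are equidistributed on each sphere centered at $0$. This holds iff $|Z|^2-d(Z,GD)^2$ and $|Z|^2-d(Z,GE)^2$ have the same distribution for every such $G$.*

PROOF. Part (a) follows from the definition and the continuity of $\Phi$. In (b), $d(Z,D)\ge d(Z,E)$ and the distributions agree. So the two distance functions agree almost everywhere, and hence everywhere.

In (c), passing from $GV$ to $\mathbf R^n$ adds an independent chi-square variable to the squared distance. Its Laplace transform does not vanish and can be cancelled. For the second assertion use block diagonal maps.

For (d), let $\psi$ be bounded and continuous, and let $a_D(\rho)$ be the mean of $\psi(d(z,GD)^2)$ over $|z|=\rho$. Since $d(\lambda Z,GD)=\lambda\, d(Z,\lambda^{-1}GD)$, equivalence gives $\mathbf E\,a_D(\lambda|Z|)=\mathbf E\,a_E(\lambda|Z|)$ for all $\lambda>0$. By continuity and the uniqueness theorem for Laplace transforms, $a_D=a_E$. The same argument applies to $\psi(|z|^2-d(z,GD)^2)$. The converse implications follow by integrating over $\rho$. $\square$

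We need one numerical invariant. For $D\in\mathcal F$ let $D^\circ=\{u:u^Ty\le0\text{ for all }y\in D\}$ be the polar cone. For $c\ge0$ put

$$K_c(D)=\{z:d(z,D)^2\ge|z|^2-c\}=\{z:2z^Ty\le|y|^2+c\text{ for all }y\in D\}. \tag{2.1}$$

This closed convex set contains the ball $|z|\le\sqrt c$, and its recession cone is $D^\circ$. For a hyperplane $H$ we put $K_c^H(D)=H\cap K_c(D\cap H)$. This is the set (2.1) formed within $H$ from $D\cap H$. The zero-dimensional volume of a point is taken to be $1$.

LEMMA 2. *For $c>0$ the limit*

$$J_c(D)=\lim_{R\to\infty}R^{-1}\operatorname{vol}_n\{z\in K_c(D):|z|\le R\}$$

*exists in $[0,\infty]$, and it is the same for equivalent sets. It is $0$ if $D^\circ=\{0\}$, and $\infty$ if $\dim D^\circ\ge2$. If $D^\circ$ is a ray or a line, and $H$ is the hyperplane orthogonal to it, then respectively*

$$J_c(D)=\operatorname{vol}_{n-1}K_c^H(D)\qquad\text{or}\qquad J_c(D)=2\operatorname{vol}_{n-1}K_c^H(D). \tag{2.2}$$

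PROOF. The invariance follows from Lemma 1(d). If $D^\circ=\{0\}$, then $K_c(D)$ is bounded. If $\dim D^\circ\ge2$, then $K_c(D)$ contains the sum of a ball and a two-dimensional cone, so its volume grows at least quadratically. If $D^\circ$ is a line, then $D\subset H$ and $K_c(D)=K_c^H(D)+D^\circ$.

Let $D^\circ=\mathbf R_+u$. The part of $K_c(D)$ where $u^Tz\le0$ has no recession direction and so is bounded. The orthogonal projection of $K_c(D)$ onto $H$ lies in $K_c^H(D)$. This gives the upper bound in (2.2).

Now let $p$ be in the relative interior of $K_c^H(D)$. The set $\{y\in D:2p^Ty\ge|y|^2+c\}$ is compact and misses $H$, so $u^Ty<0$ on it. Hence $p+hu\in K_c(D)$ for all large $h$. Fatou's lemma gives the lower bound. $\square$

**3. Sets equivalent to their dilations.** Let $\mathcal H_n$ be the family of $D\in\mathcal F$ such that $\lambda D\sim D$ for all $\lambda>0$. By Lemma 1(a) it is closed under nonsingular linear maps and under limits. We shall prove that it consists of cones.

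For $n=1$ this is easy. By Lemma 1(d), the number of points in $D\cap\{\rho,-\rho\}$ does not depend on $\rho>0$. If it is $0$ or $2$, then $D=\{0\}$ or $D=\mathbf R$. If it is $1$, then the relatively closed sets $\{\rho:\rho\in D\}$ and $\{\rho:-\rho\in D\}$ partition $(0,\infty)$, so $D$ is a ray. The general case needs three lemmas.

LEMMA 3. *If $D\in\mathcal H_2$ is equivalent to a subset $F$ of a line, then $D$ lies in a line.*

PROOF. By the case $n=1$, the set $F$ is $\{0\}$, a ray or a line. In the first case $D=\{0\}$ by Lemma 1(b). In the second, $K_0(D)$ fills half of each disc centered at $0$, by Lemma 1(d). The sets $K_0(D)/R$ decrease to $D^\circ$ as $R\to\infty$. So $D^\circ$ is a half-plane and $D$ lies in a ray.

In the third case $J_c(D)=4\sqrt c$, so $D^\circ$ is a line or a ray. We have to exclude the ray. Let $e$ be a unit vector orthogonal to it, and put $I_\pm=\{r>0:\pm re\in D\}$. By (2.2),

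$$\alpha_+(c)+\alpha_-(c)=4\sqrt c,\qquad\text{where }\ \alpha_\pm(c)=\inf_{r\in I_\pm}\frac{r^2+c}{2r}. \tag{3.1}$$

Letting $c\to0$ and $c\to\infty$ shows that each $I_\pm$ has infimum $0$ and supremum $\infty$. The functions $\alpha_\pm$ are concave and their sum is differentiable, so both are differentiable. But a complementary interval $(r_1,r_2)$ of $I_\pm$ would give $\alpha_\pm$ a corner at $c=r_1r_2$, where both $r_1$ and $r_2$ are minimizers. Therefore $I_\pm=(0,\infty)$ and $\alpha_\pm(c)=\sqrt c$, contrary to (3.1). $\square$

In the next two lemmas, points of $\mathbf R^n$, $n\ge2$, are written $(s,w)\in\mathbf R\times\mathbf R^{n-1}$. The first lemma uses the generic continuity of semicontinuous set-valued maps (cf. Fort [5]).

LEMMA 4. *Let $D\in\mathcal F$, let $W_0$ be a subspace of $\mathbf R^{n-1}$, and let $\mathcal B$ be the space of linear functionals on $\mathbf R^{n-1}$ that vanish on $W_0$. For $b\in\mathcal B$ put*

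$$D_b=\{w:(b(w),w)\in D\},\qquad G_\mu(s,w)=(\mu(s-b(w)),w).$$

*For a dense set of $b\in\mathcal B$, every limit $D^*$ of $G_\mu D$ as $\mu\to\infty$ satisfies*

$$(\{0\}\times D_b)\cup(\mathbf R\times(D_b\setminus W_0))\subset D^*\subset\mathbf R\times D_b. \tag{3.2}$$

*The second inclusion holds for all $b$.*

PROOF. The second inclusion holds because $D$ is closed. Also $\{0\}\times D_b\subset G_\mu D$ for all $\mu$.

For fixed $w$ the function $b\mapsto d(w,D_b)$ is lower semicontinuous, so its points of continuity form a residual set. Using a countable dense set of $w$, we see that $b\mapsto D_b$ is continuous at a dense set of points. Let $b$ be such a point, let $w\in D_b\setminus W_0$ and let $s\in\mathbf R$. Choose $\beta\in\mathcal B$ with $\beta(w)=s$. There are $w_\mu\in D_{b+\beta/\mu}$ tending to $w$. The points $(\beta(w_\mu),w_\mu)$ lie in $G_\mu D$ and tend to $(s,w)$. $\square$

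LEMMA 5. *Let $D=C\cup Q\in\mathcal H_n$, where $C=\mathbf R\times B$, the set $B$ is a cone or is empty, and $Q$ is a closed subset of $\{|w|\le L|s|\}$ for some $L>0$. For $s\neq0$ put $Q_s=\{w:(s,|s|w)\in Q\}$. If $w_0\in Q_s\setminus B$, then $d(w_0,Q_r)\to0$ as $r\to s$.*

PROOF. Let $\psi(t)=\max(1-t,0)$ and $G_\varepsilon(s,w)=(s,\varepsilon w)$. For $\rho>0$ and $0<\varepsilon<1$ we have $G_\varepsilon D/\rho=C\cup(G_\varepsilon Q/\rho)$. By Lemma 1(d), the surface integral

$$\varepsilon^{1-n}\int_{|z|=1}\Big[\psi\big(d(z,G_\varepsilon D/\rho)/\varepsilon\big)-\psi\big(d(z,C)/\varepsilon\big)\Big]\,dz \tag{3.3}$$

does not depend on $\rho$. The integrand vanishes unless $z$ is within $\varepsilon$ of $G_\varepsilon Q/\rho$, in which case

$$z=\big(\pm\sqrt{1-\varepsilon^2|w|^2},\ \varepsilon w\big),\qquad|w|\le1+2L.$$

For such $z$ we have $d(z,C)/\varepsilon=d(w,B)$. Moreover, for fixed $w$,

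$$\psi\big(d(z,G_\varepsilon Q/\rho)/\varepsilon\big)\to\psi\big(d(w,Q_{\pm\rho})\big)\qquad(\varepsilon\to0).$$

Indeed, if $w'\in Q_{\pm\rho}$, then the point $(\pm1,\varepsilon w')\in G_\varepsilon Q/\rho$ is at distance $\varepsilon|w-w'|+O(\varepsilon^2)$ from $z$. Conversely, let $(s_\varepsilon,\varepsilon w_\varepsilon)\in G_\varepsilon Q/\rho$ be within $\varepsilon$ of $z$. Its distance from $z$ is at least $\varepsilon|w-w_\varepsilon|$. Since $s_\varepsilon\to\pm1$ and $Q$ is closed, all cluster points of $w_\varepsilon$ lie in $Q_{\pm\rho}$.

By dominated convergence, (3.3) tends to $f(\rho)+f(-\rho)$, where

$$f(r)=\int_{\mathbf R^{n-1}}\big[\psi(d(w,B\cup Q_r))-\psi(d(w,B))\big]\,dw .$$

Thus $f(r)+f(-r)$ is constant for $r\ne0$.

Since $Q$ is closed, the last integrand is upper semicontinuous in $r$. By Fatou's lemma, so is $f$. Suppose that $r_k\to s$ and $d(w_0,Q_{r_k})\ge\delta>0$. For $w$ near $w_0$, the upper limit of the integrand at $r_k$ is strictly less than its value at $s$. Hence $\limsup f(r_k)<f(s)$, while $\limsup f(-r_k)\le f(-s)$. This contradicts the constancy of $f(r)+f(-r)$. $\square$

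THEOREM 1. *If $D\in\mathcal F$ and $\lambda D\sim D$ for all $\lambda>0$, then $D$ is a cone.*

PROOF. Let $n\ge2$, and assume the result in lower dimensions.

*Step 1. For every $D\in\mathcal H_n$, the section $D_b$ is a cone for a dense set of linear functionals $b$ on $\mathbf R^{n-1}$.*

Take $b$ and $D^*\in\mathcal H_n$ as in Lemma 4, with $W_0=\{0\}$. We may assume that $D_b\ne\{0\}$. By Lemma 1(c) and induction, it suffices to show that $\mathbf R\times D_b\in\mathcal H_n$. If $0$ is not isolated in $D_b$, then (3.2) shows that this set equals $D^*$.

Suppose that $0$ is isolated. A limit of $\lambda_kD^*$ with $\lambda_k\to\infty$ is then contained in the $s$-axis. A limit of $\lambda D^*$ with $\lambda\to0$ contains that axis. The two limits are equivalent, so by Lemma 1(b) the first is the whole axis. Stretching only the $s$-coordinate of $D^*$ by the factors $\lambda_k$ therefore gives $\mathbf R\times D_b$ in the limit.

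*Step 2. Reduction to a cylinder and a planar set.*

Suppose that $D\in\mathcal H_n$ is not a cone. If $\tau D\subset D$ for all $\tau\in(0,1)$, then Lemma 1(b) makes $D$ a cone. So there are $x\in D$ and $\tau\in(0,1)$ with $\tau x\notin D$. Use coordinates $(s,v,t)\in\mathbf R\times\mathbf R^{n-2}\times\mathbf R$ in which $x=(0,0,1)$, and put $w=(v,t)$.

Stretch $(s,v)$ by factors tending to infinity, and replace $D$ by a limit. The new set contains $x$. It misses a slab $|t-\tau|<\eta$, because the old set missed a neighborhood of $\tau x$.

Next apply Lemma 4 with $W_0$ the $t$-axis, and replace $D$ by $D^*$. This preserves both the point $x$ and the empty slab. Let $V$ be the plane $v=0$. By (3.2) we now have

$$C=\mathbf R\times B\subset D,\qquad D\setminus C\subset V, \tag{3.4}$$

where $B$ is the closure of a possibly empty subset of $\mathbf R^{n-1}\setminus W_0$.

Apply Step 1 to this $D$. For every functional $b$ we have $D_b\setminus W_0=B\setminus W_0$. Hence $B$ is a cone or is empty. In addition,

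$$A_a=\{t:(at,0,t)\in D\}$$

is a cone for a dense set of $a\in\mathbf R$. Since $\tau\notin A_a$, each such cone is $\{0\}$ or $(-\infty,0]$.

If one of them is $\{0\}$, fix that $a$. Otherwise $D$ contains the half-plane $t\le0$ of $V$. In that case add the negative $t$-axis to $B$, which preserves (3.4), and fix any of these $a$. After the shear $s\mapsto s-at$, which leaves $C$ and $V$ unchanged, we have in both cases

$$D\cap\{s=0\}\subset C\cup\{0\}. \tag{3.5}$$

The set $D\in\mathcal H_n$ still has a point with $t=1$ and no point with $t=\tau$. In particular $t\le0$ on $C$.

*Step 3. There is $L>0$ such that $|t|\le L|s|$ on $D\setminus C$.*

Otherwise there are $y_k=(s_k,0,t_k)\in D\setminus C$ with $s_k/t_k\to0$, where the $t_k$ have a common sign $\sigma=\pm1$. Choose $\mu_k\to\infty$ with $\mu_ks_k/t_k\to0$, and let $G_k$ multiply the $s$-coordinate by $\mu_k$. Take limits

$$G_kD\to D^*,\qquad |t_k|^{-1}G_kD\to D'.$$

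Then $D^*\sim D'$. The set $D'$ contains $C$ and the point $(0,0,\sigma)$. By (3.5) and Lemma 4, $D^*\subset\mathbf R\times(B\cup\{0\})$.

If $B\ne\emptyset$, then $D^*\subset C\subset D'$, so $D'=C$ by Lemma 1(b). Thus $(0,0,\sigma)\in C$, which forces $y_k\in C$, a contradiction.

If $B=\emptyset$, then $D\subset V$, and by Lemma 1(c) we may work in this plane. The set $D^*$ lies in the $s$-axis. By Lemma 3, $D'$ lies in a line, which must be the $t$-axis. Let $D''$ be a limit of $\mu_k|t_k|^{-1}D$. Since $\mu_k^{-1}G_k$ tends to the projection onto the $s$-axis, the projection of $D''$ is contained in $D'$. So $D''$ also lies in the $t$-axis. But $D\sim D''$. By Lemma 3, $D$ lies in a line and is therefore a cone, again a contradiction.

*Step 4. Conclusion.*

Put $Q=D\cap V\cap\{|t|\le L|s|\}$, so that $D=C\cup Q$. Consider

$$I=\{s\in\mathbf R:(s,0,t)\in Q\text{ for some }t>\tau\}.$$

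This set is nonempty, because $D\setminus C$ has a point with $t=1$. It does not contain $0$. It is closed, because $Q$ is closed, $|t|\le L|s|$ on $Q$, and $Q$ has no point with $t=\tau$. It is open by Lemma 5, because $B$ has no point with $t>0$. This contradicts the connectedness of $\mathbf R$. $\square$

**4. Recovery of a cone from its distributions.** Two classes of cones have to be treated separately.

DEFINITION 3. A cone $D$ with linear span $V$ is *flat* if it is $V$ or a closed half-space of $V$. Two flat cones have the same *type* if they have the same dimension and are both subspaces or both half-subspaces. The cone $D$ is *truncated* if it misses an open half-space $O$ of $V$ and contains the relative boundary of $O$. We then write $\hat D=D\cup O$.

Let $k$ be the codimension of $V$, and let $\chi_0^2$ be the unit mass at $0$. Linear combinations of distributions below are combinations of measures. For a flat cone and every nonsingular $G$,

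$$\Phi(GD)=\chi_k^2\qquad\text{or}\qquad\Phi(GD)=\tfrac12\chi_k^2+\tfrac12\chi_{k+1}^2, \tag{4.1}$$

according as $D$ is a subspace or a half-subspace.

For a truncated cone the half-space $O$ is unique, and $\hat D$ lies in no half-space of $V$. More generally, let $C$ be a cone spanning $V$ and containing an open half-space $O$ of $V$. Then

$$\Phi(G(C\setminus O))=\Phi(GC)+\tfrac12\chi_{k+1}^2-\tfrac12\chi_k^2 . \tag{4.2}$$

Indeed, the two squared distances agree unless the orthogonal projection of $Z$ onto $GV$ falls in $GO$. This event has probability $\frac12$, and conditionally on it their distributions are $\chi_{k+1}^2$ and $\chi_k^2$.

Write $J=J_1$. For a cone, (2.1) becomes

$$K_1(D)=\{z:z^Ty\le|y|\text{ for all }y\in D\}.$$

A unit vector $y$ lies outside $D$ iff $(1+\eta)y\in K_1(D)$ for some $\eta>0$. Thus $K_1(D)$ determines $D$. Since these sets are closed and convex with nonempty interior, for cones $D,E$ we obtain

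$$D\subset E,\quad\operatorname{vol}K_1(D)=\operatorname{vol}K_1(E)<\infty\quad\Longrightarrow\quad D=E. \tag{4.3}$$

By Lemma 2 and (4.3), applied in a hyperplane, a cone spanning $\mathbf R^n$ is truncated iff $J(D)$ equals the volume of the $(n-1)$-dimensional unit ball.

Let $W$ be a hyperplane and $x\notin W$. Put $G_\varepsilon(w+tx)=w+\varepsilon tx$ for $w\in W$, and let $\pi=G_0$ be the projection onto $W$ along $x$. We call any limit $D'$ of $G_\varepsilon D$ as $\varepsilon\to0^+$ a *compression* of the cone $D$ along $x$ onto $W$. Two equivalent cones will always be compressed along a common sequence, so that their compressions are equivalent.

Put $M(D)=D\cap(-D)$. If $D$ spans $\mathbf R^n$ and $D^\circ\ne\{0\}$, put also

$$U(D)=\operatorname{int}D^{\circ\circ}\cup(-\operatorname{int}D^{\circ\circ}),$$

where $D^{\circ\circ}$ is the closed convex hull of $D$. For nonzero $u\in D^\circ$, the hyperplane $u^\perp$ contains $M(D)$ and misses $U(D)$.

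LEMMA 6. *Let $D$ be a cone spanning $\mathbf R^n$, and let $D'$ be a compression of $D$ along $x$ onto $W$.*

(a) *$D'$ contains $\pi D$ and $D\cap\mathbf Rx$. In particular, it spans $\mathbf R^n$ if $x\in D\cup(-D)$.*

(b) *If $x\notin D$, then $D'\subset W-\mathbf R_+x$, and likewise with $x$ replaced by $-x$. If $x\notin D\cup(-D)$, then $D'=\pi D$.*

(c) *If $D^\circ=\{0\}$, then $J(D')=0$ iff $x\in M(D)$.*

(d) *If $D^\circ\ne\{0\}$ and $x\notin M(D)$, then $J(D')<\infty$ iff $x\in U(D)$.*

PROOF. Part (a) is immediate. If $x\notin D$, then there is $L$ such that $t\le L|w|$ whenever $w+tx\in D$. This gives (b). Part (c) follows from (a), (b) and Lemma 2.

For (d), first let $x\in U(D)$. Then $0$ is interior to the closed convex hull of $\pi D$ in $W$. By (a), $(D')^\circ\subset W^\perp$ and $K_1^W(D')$ is bounded. So $J(D')<\infty$.

If $x\notin U(D)$, separation gives a nonzero $u\in D^\circ$ with $u^Tx=0$. Since $u^TG_\varepsilon z=u^Tz$, we have $u\in(D')^\circ$. By (b), $(D')^\circ$ also contains a nonzero vector orthogonal to $W$. That vector is not orthogonal to $x$, so it is independent of $u$. Hence $J(D')=\infty$. $\square$

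LEMMA 7. *Let $D$ be a cone spanning $\mathbf R^n$ and let $H$ be a hyperplane. Suppose that*

$$GD\sim D\quad\text{for every nonsingular }G\text{ fixing }H\text{ pointwise}. \tag{4.4}$$

*Then $D$ is flat.*

PROOF. We use induction on $n$, the case $n=1$ being trivial. By (4.4), every compression of $D$ onto $H$ is equivalent to $D$.

If $D^\circ=\{0\}$, then Lemma 6(c) shows that $D$ contains every $x\notin H$, so $D=\mathbf R^n$. If $D^\circ\ne\{0\}$, compress along a vector in $U(D)\setminus H$ and use Lemma 6(d). Together the two cases show that

$$J\text{ is finite for every cone that spans }\mathbf R^n\text{ and satisfies (4.4)}. \tag{4.5}$$

If $D$ is truncated, then $\hat D$ satisfies (4.4), by (4.2). So $\hat D=\mathbf R^n$ and $D$ is a half-space.

By (4.5) and Lemma 2, the only remaining case is that $D^\circ=\mathbf R_+u$ is a ray and $u^\perp\not\subset D$. We show that this case is impossible.

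Any compression along a vector of $u^\perp\setminus D$ has $J=\infty$, by Lemma 6(d). Such a vector must therefore lie in $H$. These vectors form a nonempty relatively open subset of $u^\perp$, so $H=u^\perp$. Put $D_0=D\cap H$.

Let $y\in H\setminus D$, and compress $D$ along $y$ onto a hyperplane $W$. The compressing maps preserve $H$, so conjugation by them preserves the group of maps in (4.4). Hence the compression satisfies (4.4). It has $J=\infty$, so by (4.5) it does not span $\mathbf R^n$. Lemma 6(a) gives $-y\notin D$. As $y$ was arbitrary, $D_0=-D_0$.

By Lemma 6(b), this compression is the projection of $D$ onto $W$ along $y$. It spans $W$, lies in $\{u^Tz\le0\}$, and satisfies (4.4) in $W$ with respect to $H\cap W$. By induction it equals $W\cap\{u^Tz\le0\}$. Fix such a $y$. We conclude that every line parallel to $y$ in $\{u^Tz=-1\}$ meets

$$\Gamma=\{z\in D:u^Tz=-1\}.$$

For $x\in\Gamma$, let $D'$ be a compression of $D$ along $x$ onto $H$. It spans $\mathbf R^n$, lies in $\{u^Tz\le0\}$, and has $J(D')=J(D)<\infty$. Its polar is therefore $\mathbf R_+u$. By Lemma 6(a), $D'\cap H$ contains $D_0$ and $\Gamma-x$. It follows from (2.2) and (4.3) that

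$$D'\cap H=D_0,\qquad\Gamma-\Gamma\subset D_0 .$$

The cone $D_0$ is closed and misses $\pm y$. So $\Gamma$ is the graph, in the direction $y$, of a Lipschitz function defined on an entire affine space of dimension $n-2$.

By Rademacher's theorem we can choose $x\in\Gamma$ so that $(\Gamma-x)/\varepsilon$ converges to a hyperplane $Y$ of $H$. Then $Y\subset D_0$, $y\notin Y$, and

$$D'=D_0\cup(Y+\mathbf R_+x).$$

This cone is equivalent to $D$, so it satisfies (4.4). It misses $\pm(x-y)$. Compressing it along $x-y$ onto $H$ gives

$$D''=D_0\cup(Y+\mathbf R_+y)\sim D.$$

The polar of $D''$ is a line, so (2.2) yields

$$\operatorname{vol}_{n-1}K_1^H(D'')=\tfrac12\operatorname{vol}_{n-1}K_1^H(D)<\infty. \tag{4.6}$$

The set $K_1^H(D)$ is symmetric about $0$, so $Y$ bisects its volume. Let $z$ be in the half on the side of $Y$ opposite to $y$, and let $z_Y$ be its orthogonal projection onto $Y$. Since $Y\subset D_0$, we have $|z_Y|\le1$. Hence $z^Tw\le z_Y^Tw\le|w|$ for all $w\in Y+\mathbf R_+y$. Thus $K_1^H(D'')$ contains this entire half. It also contains the half of the unit ball of $H$ on the other side of $Y$. This contradicts (4.6). $\square$

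THEOREM 2. *Let $D$ and $E$ be equivalent cones. If one is flat, then both are flat and of the same type. Otherwise they have the same linear span, and one of the following holds:*

(a) *both are truncated, and $\hat D\sim\hat E$;*

(b) *neither is truncated, and*

$$D\cup(-D)=E\cup(-E),\qquad D\cap(-D)=E\cap(-E). \tag{4.7}$$

PROOF. Suppose that $D$ is flat. By (4.1), $GE\sim GD\sim D\sim E$ for every nonsingular $G$. So $E$ is flat, either because $E=\{0\}$ or by Lemma 7 applied in its span. The types agree by (4.1).

Suppose next that $V=\operatorname{span}D$ is not contained in $\operatorname{span}E$. Choose a hyperplane $H$ containing $E$ but not $V$. A nonsingular map of $V$ fixing $V\cap H$ pointwise extends to a map $G$ of $\mathbf R^n$ fixing $H$ pointwise, and then $GD\sim GE=E\sim D$. By Lemma 7, $D$ is flat. Consequently, equivalent cones always have spans of equal dimension, and equivalent nonflat cones have equal spans.

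By Lemma 1(c) we may now assume that $D$ and $E$ span $\mathbf R^n$. Since $J$ detects truncation, both are truncated or neither is. In the first case (4.2) gives (a). Assume that neither is truncated.

If $x\in D$ and $x\notin E\cup(-E)$, then the compression of $D$ along $x$ spans $\mathbf R^n$, while that of $E$ does not. This has just been excluded. By symmetry, the first equality in (4.7) follows.

If $J(D)=0$, the second equality follows from Lemma 6(c). So assume that both polars are nontrivial. Lemma 6(d) gives

$$U(E)\subset U(D)\cup M(D),\qquad U(D)\subset U(E)\cup M(E). \tag{4.8}$$

Suppose that there is $x\in U(E)\cap M(D)$. Take nonzero $u\in D^\circ$ and $v\in E^\circ$. By (4.8), $M(D)$ contains $U(E)\cap u^\perp$, which is a nonempty relatively open subset of $u^\perp$. Hence $D^{\circ\circ}$ is a half-space and $U(D)=\mathbf R^n\setminus u^\perp$. The second inclusion in (4.8) now gives $v^\perp\setminus u^\perp\subset M(E)$. The two hyperplanes differ, because $x\in u^\perp\setminus v^\perp$. So $v^\perp\subset E$, and $E$ is truncated, a contradiction.

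Thus $U(E)\subset U(D)$, and by symmetry these sets are equal. Comparing their connected components gives

$$D^{\circ\circ}=\pm E^{\circ\circ}. \tag{4.9}$$

Note that (4.9) has been proved for every equivalent pair of nontruncated cones that span $\mathbf R^n$ and have nontrivial polars.

Finally, suppose that $x\in M(D)\setminus M(E)$, and let $D',E'$ be compressions along $x$. They span $\mathbf R^n$, by Lemma 6(a) and the first equality in (4.7). Since $x\notin U(D)=U(E)$, Lemma 6(d) gives $J(D')=J(E')=\infty$. So neither compression is truncated, and (4.9) applies to them. But $D'$ contains both $x$ and $-x$, while by Lemma 6(b) the closed convex hull of $E'$ does not. This contradiction, and the symmetric one, prove that $M(D)=M(E)$. $\square$

**5. Existence of limit distributions.** We can now state and prove the main result.

THEOREM 3. *Let $S\subset\mathbf R^n$ be closed and $x_0\in S$. The statistic $T_N$ converges in distribution for every positive definite $\Sigma$ iff at least one of the following conditions holds:*

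(i) *$S$ has an approximating cone at $x_0$;*

(ii) *the tangent sets of $S$ at $x_0$ are all subspaces of one dimension, or all half-subspaces of one dimension;*

(iii) *there is a cone $C$ such that every tangent set of $S$ at $x_0$ has the form $C\setminus O$, where $O$ is an open half-space of $\operatorname{span}C$ and $O\subset C$.*

*The same statement holds for $T_N^*$.*

PROOF. If $t_k\to0^+$, there are integers $N_k$ with $t_k\sqrt{N_k}\to1$. Thus $\mathcal T$ is the set of subsequential limits of $S_{1/\sqrt N}$. By compactness of $\mathcal F$, the statistic $T_N$ converges in distribution iff $\Phi(\Sigma^{-1/2}D)$ is the same for all $D\in\mathcal T$.

Every nonsingular matrix is an orthogonal matrix times some $\Sigma^{-1/2}$. So $T_N$ converges for every $\Sigma$ iff all tangent sets are equivalent. By Lemma 1(d), the same criterion applies to $T_N^*$. The criterion is trivially met under (i). It is met under (ii) by (4.1), and under (iii) by (4.2).

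Conversely, suppose that all tangent sets are equivalent. Since $\mathcal T$ is invariant under dilations, they are cones by Theorem 1.

We observe that a connected family of cones, any two of which satisfy (4.7), has only one member. Indeed, fix $x\ne0$. The number of the points $x,-x$ belonging to a member is the same throughout the family. If this number is $1$, then the members containing $x$ and those containing $-x$ form two disjoint closed subfamilies that cover the family, so one of them is empty. In every case, $x$ belongs to all members or to none.

Now apply Theorem 2. If one tangent set is flat, (ii) holds. Otherwise all have the same span $V$. If they are not truncated, then (4.7) and the observation show that $\mathcal T$ has one element, which is (i).

It remains to consider the case in which all are truncated. A truncated cone $D$ spanning $V$ has exactly one unit vector $u(D)$ in $D^\circ\cap V$. If $D_k\to D$ in $\mathcal T$, then every cluster point of $u(D_k)$ lies in $D^\circ\cap V$, so $u(D_k)\to u(D)$. Hence $D\mapsto\hat D$ is continuous on $\mathcal T$. The cones $\hat D$ thus form a connected family. They are equivalent, nonflat and not truncated. By Theorem 2 and the observation, they coincide with a single cone $C$, which gives (iii). $\square$

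Since $\Phi(GD)$ is continuous in $G$, it is enough in Theorem 3 to assume convergence for a dense set of matrices $\Sigma$.

COROLLARY 1. *Suppose that $T_N$ converges in distribution for every $\Sigma$. Then there is a cone $D$, not depending on $\Sigma$, such that the limit is $\Phi(\Sigma^{-1/2}D)$. The limit is independent of $\Sigma$ iff* (ii) *holds. In that case it is $\chi_k^2$ or $\frac12\chi_k^2+\frac12\chi_{k+1}^2$, where $k$ is the codimension of the tangent sets.*

PROOF. Take any $D\in\mathcal T$; it is a cone by the preceding proof. If the limit is independent of $\Sigma$, then $GD\sim D$ for every nonsingular $G$. So $D=\{0\}$, or Lemma 7 applies in the span of $D$. In either case $D$ is flat. The rest follows from Theorem 2 and (4.1). $\square$

COROLLARY 2. *Suppose that some tangent set of $S$ at $x_0$ is neither a flat cone nor a truncated cone. Then the following are equivalent:*

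(a) *$T_N$ converges in distribution for every $\Sigma$;*

(b) *$S$ has an approximating cone at $x_0$;*

(c) *the distance to $S$ in any norm is directionally differentiable at $x_0$.*

PROOF. Under (ii) or (iii), every tangent set is flat or truncated. So (a) and (b) are equivalent by Theorem 3. The equivalence of (b) and (c) is [11, Theorem 1]. $\square$

The assumption of Corollary 2 holds, for instance, if some tangent set is a proper subset of $\mathbf R^n$ that lies in no half-space.

The normal model is not essential. Consider a model that is differentiable in quadratic mean at an interior parameter $x_0$, with nonsingular information matrix $\Sigma^{-1}$. Assume that its log-density is Lipschitz in the parameter near $x_0$, with a square integrable Lipschitz constant. Assume also that the restricted and unrestricted maximum likelihood estimators are consistent. By [12, Theorem 16.7], the likelihood ratio statistic tends to $\Phi(\Sigma^{-1/2}D)$ whenever $S_{1/\sqrt N}\to D$, and the same proof applies along subsequences. This statistic therefore has the same subsequential limit distributions as $T_N$, and converges exactly when $T_N$ does.

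The following example shows that neither (ii) nor (iii) can be omitted from Theorem 3, and that one covariance matrix is not enough.

**EXAMPLE.** Let $n=2$ and $x_0=0$, and let $R(\alpha)$ be the rotation through the angle $\alpha$. For a cone $D$ and a continuous function $\varphi$ on $(0,\infty)$, put

$$D^\varphi=\{R(\varphi(|y|))y:y\in D,\ y\ne0\}\cup\{0\}.$$

First take $\varphi(t)=\frac\pi8\sin\log(1+|\log t|)$. As $t\to0$, we have $\varphi(\lambda t)-\varphi(t)\to0$ locally uniformly in $\lambda>0$. So the tangent sets of $D^\varphi$ are the cones $R(\alpha)D$ with $|\alpha|\le\pi/8$. If $D$ is a line, then $S=D^\varphi$ satisfies (ii) only. Here $T_N$ tends to $\chi_1^2$ for every $\Sigma$, although there is no approximating cone.

With the same $\varphi$, let $D$ be the upper half-plane and let $U=\{y:y_2>|y_1|\}$. The tangent sets of $S=D^\varphi\setminus U$ are $R(\alpha)D\setminus U$ with $|\alpha|\le\pi/8$. This set satisfies (iii) only, with $C=\mathbf R^2\setminus U$. If the sector turns along with the half-plane, that is, if $S=(D\setminus U)^\varphi$, then none of (i)–(iii) holds. In that case $T_N$ converges when $\Sigma$ is the identity, but fails to converge for some other $\Sigma$.

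Finally, let $D$ be a ray and $\varphi(t)=\log t$. Then $S=D^\varphi$ is a logarithmic spiral, and each of its dilations is a rotation of it. When $\Sigma$ is the identity, the distribution of $T_N$ does not depend on $N$. Yet no tangent set of $S$ is a cone.

The proof of Theorem 3 uses matrices $\Sigma$ with arbitrarily large condition numbers. We do not know whether convergence for all $\Sigma$ in some nonempty open set is sufficient for its conclusion.

## REFERENCES

1. M. Badger and S. Lewis, *Local set approximation: Mattila–Vuorinen type sets, Reifenberg type sets, and tangent sets*, Forum Math. Sigma **3** (2015), e24.
2. H. Chernoff, *On the distribution of the likelihood ratio*, Ann. Math. Statist. **25** (1954), 573–578.
3. M. Drton, *Likelihood ratio tests and singularities*, Ann. Statist. **37** (2009), 979–1012.
4. M. Drton and S. Sullivant, *Algebraic statistical models*, Statist. Sinica **17** (2007), 1273–1297.
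5. M. K. Fort, Jr., *Points of continuity of semi-continuous functions*, Publ. Math. Debrecen **2** (1951), 100–102.
6. C. J. Geyer, *On the asymptotics of constrained M-estimation*, Ann. Statist. **22** (1994), 1993–2010.
7. D. Preiss, *Geometry of measures in $\mathbf R^n$: distribution, rectifiability, and densities*, Ann. of Math. (2) **125** (1987), 537–643.
8. R. T. Rockafellar and R. J.-B. Wets, *Variational analysis*, Springer-Verlag, Berlin, 1998.
9. S. G. Self and K.-Y. Liang, *Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions*, J. Amer. Statist. Assoc. **82** (1987), 605–610.
10. A. Shapiro, *Asymptotic distribution of test statistics in the analysis of moment structures under inequality constraints*, Biometrika **72** (1985), 133–144.
11. A. Shapiro, *On differentiability of metric projections in $\mathbf R^n$, 1: Boundary case*, Proc. Amer. Math. Soc. **99** (1987), 123–128.
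12. A. W. van der Vaart, *Asymptotic statistics*, Cambridge Univ. Press, Cambridge, 1998.
13. S. S. Wilks, *The large-sample distribution of the likelihood ratio for testing composite hypotheses*, Ann. Math. Statist. **9** (1938), 60–62.
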